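\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\be}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\mle}{\widehat\theta^{\mathrm{MLE}}}
\newcommand{\sgn}{\operatorname{sgn}}
\title{\bf\Large The Exact Cost of Edge Differential Privacy for Simultaneous Ranking Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pairwise comparison affects the scores of two items, and standard private ranking methods charge the privacy budget for both. We determine when this double charge is necessary in the Bradley--Terry model. It is necessary for a typical item when sampling noise dominates: every edge-private estimator then departs from the maximum likelihood estimator by at least as much as Laplace noise of scale $2/\eps$ in the score equations, as $\eps\to0$. It is not necessary for simultaneous inference. With $n$ items, the shortest simultaneous confidence interval for a score with information $g$ has asymptotic half-length $\min_{0<\eta\le\eps}\{\log n/(\eta g)+\eta/2\}$. Privacy is therefore free to first order exactly when $\eps^2g\ge2\log n$. We prove this whenever the half-length tends to zero, and obtain the corresponding sharp results for score differences and ranks. The optimum is attained under pure differential privacy by noise whose distribution depends on the individual comparisons. Such dependence is needed: on a complete comparison graph, every method based on the sufficient statistic forfeits half of its privacy budget.
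\end{abstract}

\section{Introduction}

Rankings of products, players and language models are often estimated from pairwise comparisons under the Bradley--Terry (BT) model \citep{bt}. A published ranking makes a claim about every item, so its confidence intervals should hold simultaneously. When the comparisons are confidential, the intervals must also absorb the noise required by differential privacy (DP) \citep{dmns}. \citet{xg} recently developed inference of this kind. They perturb the likelihood with independent Laplace variables, calibrate individual intervals by a Gaussian--Laplace convolution, and obtain rank confidence sets from simultaneous intervals for score differences.

Their expansion raises the question of whether the Laplace term belongs to the method or to the problem. Reversing one comparison gives a win to one item and takes a win from another. Independent Laplace noise must conceal both changes, so its scale is at least $2/\eps$, although $1/\eps$ would suffice for any single item. Must a comparison be paid for twice? We show that the answer is yes for reproducing the non-private fit of a typical item, and no for the length of simultaneous intervals.

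\subsection{Related works}

Let each pair of $n$ items be compared with probability $p$. Without privacy, \citet{cgz} bound the entrywise error of the maximum likelihood estimator (MLE) and find the sharp threshold for top-$K$ recovery, and \citet{gsz} derive its limiting distribution. Simultaneous rank intervals are usually obtained by inverting intervals for all differences \citep{agz,mrsw,flwy}. \citet{agz} point out that an optimal construction is not known.

Under edge DP, \citet{cwz} obtain the Euclidean minimax rate. \citet{ccw} identify the order $\sqrt{\log n/(np)}+\log n/(np\eps)$ for entrywise estimation and top-$K$ recovery, with unspecified constants. The rank inference of \citet{xg} uses a Laplace scale above $8/\eps$ and requires $np\gg(\log n)^5$ and $np\eps^2\gg(\log n)^3$, so that privacy noise is negligible. These methods, like the noisy-degree method of \citet{ks} for networks, use the outcomes only through a sufficient statistic. Exactly optimal noise is known for a single count \citep{grs}, and dependent noise has been used to reduce the error of vector queries \citep{ht,su}. The latter mechanisms add noise that is independent of the data. Adding such noise to the win counts cannot attain our bound.

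Our construction starts from the exponential mechanism \citep{mt}, whose normalizing constant ordinarily costs a factor of two in the budget. General extension theorems for private algorithms lose the same factor \citep{bcsz}. We avoid this loss by combining a smooth majorant \citep{nrs}, an option to abstain \citep{dl}, and the theorem of \citet{pre}. The accuracy proof borrows the cavity method from spin glass theory \citep{tal}. Our lower bounds on length use the coupling argument of \citet{kv}; see also \citet{asz}. For ranks, we bound the number of false comparisons, in the spirit of \citet{gs}.

\subsection{Main contributions}

First, we show that the Laplace term is unavoidable when $np\eps^2\to\infty$. The result holds at every parameter value and for every private estimator. As $\eps\to0$, a retuned version of the bias-corrected estimator of \citet{xg} comes arbitrarily close to the bound.

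Second, we find the shortest simultaneous intervals. For a score with information $g$, the optimal half-length is
\begin{equation}\label{eq:rho}
\rho(g,\eps)=\min_{0<\eta\le\eps}\Big\{\frac{\log n}{\eta g}+\frac\eta2\Big\}
=\begin{cases}\sqrt{2\log n/g},&\eps^2g\ge2\log n,\\[2pt]
\log n/(\eps g)+\eps/2,&\eps^2g<2\log n.\end{cases}
\end{equation}
Each item thus has the benefit of the whole budget. The optimal rank interval has about as many positions as there are items within distance $\rho$ of the target. The only growth condition is $np\min(1,\eps)\gg\log n$, which says that $\rho\to0$.

Third, we show that reduction to the sufficient statistic has an exact price. When $p=1$, the best half-length for estimators based on win counts is $\rho(g,\eps/2)$. This class includes objective perturbation with any penalty and any data-independent noise.

\medskip
\noindent\textit{Organization.} Section~\ref{sec:pre} gives the setting, Section~\ref{sec:method} the procedures, and Section~\ref{sec:theory} the results. Section~\ref{sec:disc} discusses their limitations. All proofs are in the appendices.

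\noindent\textit{Notation.} We write $L=\log n$, $\one$ for the all-ones vector, and $\be_i$ for a coordinate vector. For an antisymmetric matrix, $\|R\|_1=\sum_{i<j}|R_{ij}|$. Limits are taken as $n\to\infty$, with $p$ and $\eps$ depending on $n$. Constants $c,C$ may depend on all fixed parameters, whereas $C_\kappa$ depends only on the score bound $\kappa$.

\section{Preliminaries}\label{sec:pre}

\subsection{Ranking from pairwise comparisons}

Independently for each pair $i<j$, an indicator $A_{ij}=A_{ji}\sim\mathrm{Bernoulli}(p)$ records whether the pair is compared. The value of $p$ is known. If $A_{ij}=1$, we observe $Y_{ij}=1-Y_{ji}\sim\mathrm{Bernoulli}\{F_{ij}(\theta^*)\}$, where $F_{ij}(\theta)=F(\theta_i-\theta_j)$ and $F(x)=1/(1+e^{-x})$. The rank of item $i$ is $r_i(\theta^*)$, where $r_i(\theta)=1+\#\{j:\theta_j>\theta_i\}$.

\begin{assumption}\label{a:bounded}
For a known constant $\kappa$, $\theta^*\in\Theta=\{\theta\in\mathbb R^n:\one^\top\theta=0,\ \|\theta\|_\infty\le\kappa\}$.
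\end{assumption}

Let $\mathcal L_n$ be the negative log-likelihood, and let $\mle$ be its centered minimizer, set to zero if there is no unique minimizer. The expected Hessian $H(\theta)=\E\nabla^2\mathcal L_n(\theta)$ has diagonal entries
$$
g_i(\theta)=p\sum_{j\ne i}F'(\theta_i-\theta_j).
$$
On $\Theta$ these lie between $g_-=(n-1)pF'(2\kappa)$ and $np/4$. We abbreviate $g_i=g_i(\theta^*)$ and $\rho_i=\rho(g_i,\eps)$. The minimizer in \eqref{eq:rho} is $\eta_i=\min\{\eps,(2L/g_i)^{1/2}\}$, and
\begin{equation}\label{eq:identity}
\eta_ig_i(\rho_i-\eta_i)+g_i\eta_i^2/2=L,\qquad \rho_i\ge\eta_i,\qquad \eta_i=\eps\ \text{ whenever }\rho_i>\eta_i.
\end{equation}
Every $\rho_i$ has the order of $\tau_n=\sqrt{L/(np)}+L/(np\eps)$.

\begin{assumption}\label{a:rate}
$\tau_n\to0$.
\end{assumption}

\subsection{Edge differential privacy}

A dataset $D$ has one record for each pair, which is either its outcome or a mark that the pair was not compared. As in \citet{xg}, two datasets are adjacent if they differ in one record.

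\begin{definition}[Edge DP]
A randomized procedure $\mathcal M$ is $\eps$-edge DP if $\Pr\{\mathcal M(D)\in B\}\le e^\eps\Pr\{\mathcal M(D')\in B\}$ for all adjacent $D,D'$ and all measurable $B$.
\end{definition}

Our lower bounds use only adjacent datasets with the same graph. They therefore remain true when the graph is public.

\section{Private estimation and uncertainty quantification}\label{sec:method}

\subsection{Private estimation}

\paragraph*{Objective perturbation.}
Let $w_1,\ldots,w_n$ be independent Laplace variables of scale $\lambda=c_\lambda/\eps$, and let $\gamma=c_\gamma/\eps$. The estimator $\widetilde\theta$ of \citet{xg} minimizes $\mathcal L_n(\theta)+\gamma\|\theta\|_2^2/2+w^\top\theta$. With $\theta^{\mathrm c}$ denoting its centered version, their bias-corrected estimator is
$$
\theta^{\mathrm{bc}}=\theta^{\mathrm c}+\gamma\{H(\theta^{\mathrm c})+\gamma I\}^{-1}\theta^{\mathrm c}.
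$$

\paragraph*{Noise that depends on the comparisons.}
Suppose that we wish to release the row sums $R\one$ of an antisymmetric residual matrix $R$. Fix a small constant $\delta\in(0,1/2]$ and put $T=\delta L$. For $\sigma\in\{-1,0,1\}^n$, let $|\sigma|$ be the number of nonzero coordinates, and define
\begin{gather*}
Q_R(\sigma)=\sum_{i:\sigma_i=1}\ \sum_{j:\sigma_j=-1}R_{ij},\qquad
\Lambda_R(z)=\sum_\sigma\exp\{\sigma^\top z+Q_R(\sigma)-T|\sigma|\},\\
Z(R)=\int_{\mathbb R^n}\frac{dz}{\Lambda_R(z)}.
\end{gather*}
Since $\Lambda_R(z)\ge\exp(\|z\|_\infty-T)$, the function $Z$ is bounded. Our candidate release is $t=R\one+z$, where $z$ has density $1/\{Z(R)\Lambda_R(z)\}$.

Without $Q_R$, the coordinates of $z$ would be independent and nearly uniform on $[-T,T]$, with exponential tails of rate one. A comparison would be charged twice only when one of its items had noise in the upper tail and the other in the lower tail. The term $Q_R$ cancels this second charge, because
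\begin{equation}\label{eq:sign}
\Lambda_R(t-R\one)=\sum_\sigma\exp\Big\{\sigma^\top t-\sum_{i<j}R_{ij}\sgn(\sigma_i-\sigma_j)-T|\sigma|\Big\}.
\end{equation}
Here each $R_{ij}$ has a coefficient of absolute value at most one.

\paragraph*{Normalization.}
The constant $Z(R)$ also depends on the data. Let $\nu_R$ be the probability law of $(z,\sigma)$ with density $\exp\{\sigma^\top z+Q_R(\sigma)-T|\sigma|\}/\{Z(R)\Lambda_R(z)^2\}$. Its $z$-marginal is the noise law above. Define
\begin{gather*}
\beta(R)=\max_i\nu_R(\sigma_i\ne0),\qquad
u(R)=\tfrac12\min\big[1,\{\beta(R)/\delta\}^{\delta/4}\big],\\
\overline Z(R)=\sup_{R'}Z(R')e^{-\delta\|R-R'\|_1},
\end{gather*}
where the supremum is over antisymmetric matrices. We release $t$ with probability $\{1-u(R)\}Z(R)/\overline Z(R)$, using an independent coin, and abstain otherwise. Under the BT model the probability of abstaining will tend to zero.

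\paragraph*{The estimator.}
The full procedure has three steps.
\begin{enumerate}
\item Draw independent $M_{ij}=M_{ji}\sim\mathrm{Bernoulli}(1-\delta)$. From the pairs with $M_{ij}=0$, compute
$$
\widetilde m_i=\frac1{\delta np}\Big\{\sum_{j\ne i}(1-M_{ij})A_{ij}(Y_{ij}-\tfrac12)+w_i'\Big\},
$$
where the $w_i'$ are independent Laplace variables of scale $2/\eps$. Let $m_i(\theta)=n^{-1}\sum_{j\ne i}\{F_{ij}(\theta)-1/2\}$ and $\|x\|_*=\max\{\|x\|_\infty,L^{1/4}n^{-1/2}\|x\|_2\}$. The pilot estimator $\bar\theta$ minimizes $\|\widetilde m-m(\theta)\|_*$ over $\Theta$.
\item From the remaining pairs, form
$$
R_{ij}=hM_{ij}A_{ij}\{Y_{ij}-F_{ij}(\bar\theta)\},\qquad h=\frac{\min\{\eps,(2L/g_-)^{1/2}\}}{1+2\delta},
$$
and apply the release rule above.
\item If $t$ is released, set $\widehat\theta_i=\bar\theta_i+t_i/\{h(1-\delta)g_i(\bar\theta)\}$. If the rule abstains, report the trivial confidence sets $\mathbb R$ and $[n]=\{1,\ldots,n\}$.
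\end{enumerate}

\subsection{Private inference for scores and pairwise differences}

Fix $\zeta\in(0,1)$ and let $\widehat\rho_i=\rho(g_i(\bar\theta),\eps)$. Our intervals for $\theta_i^*$ and $\theta_i^*-\theta_j^*$ are
\begin{equation}\label{eq:ci}
\widehat\theta_i\pm(1+\zeta)\widehat\rho_i
\qquad\text{and}\qquad
\widehat\theta_i-\widehat\theta_j\pm(1+\zeta)(\widehat\rho_i+\widehat\rho_j).
\end{equation}

\subsection{Private inference for ranks}

Inverting the intervals for differences would leave item $i$ unresolved against all items within about $2\rho_i$. This distance can be halved, because few competitors have large errors. Put
\begin{gather*}
n_1(i)=\#\{j:\widehat\theta_j>\widehat\theta_i+(1+2\zeta)\widehat\rho_i\},\qquad
n_2(i)=\#\{j:\widehat\theta_j<\widehat\theta_i-(1+2\zeta)\widehat\rho_i\},\\
f_i=L+L^{-1}\#\{j:|\widehat\theta_j-\widehat\theta_i|\le13\textstyle\max_k\widehat\rho_k\}.
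\end{gather*}
The allowance $f_i$ bounds the number of items that are counted in error. The rank interval is
\begin{equation}\label{eq:rank}
\widehat{\mathcal R}(i)=[n]\cap[\,1+n_1(i)-f_i,\ n-n_2(i)+f_i\,].
\end{equation}

\section{Theoretical results}\label{sec:theory}

We begin with privacy, which holds for every $n$ and every dataset.

\begin{proposition}[Privacy guarantees]\label{prop:dp}
\textup{(i)} If $2/c_\lambda+1/(2c_\gamma)\le1$, then $\widetilde\theta$ and $\theta^{\mathrm{bc}}$ are $\eps$-edge DP. \textup{(ii)} The joint release of $\widehat\theta$ and the intervals \eqref{eq:ci} and \eqref{eq:rank} is $\eps$-edge DP.
\end{proposition}

Our first theorem concerns the distortion that privacy causes for a typical item. For an estimator $\check\theta$, let
$$
S_n(x;\check\theta)=\frac1n\#\big\{i:\eps g_i|\check\theta_i-\mle_i|>x\big\},\qquad x>0.
$$

\begin{theorem}[Necessity of the Laplace term]\label{thm:laplace}
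Suppose that Assumption~\ref{a:bounded} holds and $np\gg\log n$. Fix $x>0$.

\noindent\textup{(i)} If $\eps=O(1)$ and $np\eps^2\to\infty$, then every $\eps$-edge DP estimator satisfies
$$
S_n(x;\check\theta)\ge e^{-x/2-\eps}-o_p(1).
$$
\noindent\textup{(ii)} If $np\eps\gg(\log n)^{3/2}$ and $c_\lambda,c_\gamma$ are fixed as in Proposition~\ref{prop:dp}, then $S_n(x;\theta^{\mathrm{bc}})\to e^{-x/c_\lambda}$ in probability.
\end{theorem}

Any $c_\lambda>2$ is allowed when $c_\gamma$ is large, so the constant $2$ is sharp as $\eps\to0$. Part (i) involves no prior and no supremum over parameters. It applies even to an estimator that is told $\theta^*$, and it does not assume additive or independent noise.

One might infer from Theorem~\ref{thm:laplace} that the largest of the $n$ distortions must be about $2\log n/(\eps g_i)$. The next theorem shows that this inference fails. Let $N_i(x)=\#\{j\in[n]:|\theta_j^*-\theta_i^*|\le x\}$.

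\begin{theorem}[Simultaneous inference]\label{thm:upper}
Suppose that Assumptions~\ref{a:bounded} and~\ref{a:rate} hold. Fix $\zeta\in(0,1)$, and fix $\delta>0$ sufficiently small in terms of $\kappa$ and $\zeta$. With probability tending to one, uniformly over $\theta^*\in\Theta$, the procedure does not abstain and the following statements hold.

\noindent\textup{(i) Scores and differences.} All intervals in \eqref{eq:ci} cover their targets, and $\max_i|\widehat\rho_i/\rho_i-1|=o(1)$.

\noindent\textup{(ii) Ranks.} We have $r_i(\theta^*)\in\widehat{\mathcal R}(i)$ for every $i$. For all but $o(n)$ items,
$$
|\widehat{\mathcal R}(i)|\le\{1+o(1)\}\,N_i\big((1+4\zeta)\rho_i\big).
$$
\end{theorem}

These lengths cannot be improved near any parameter value. Choose $\tau_n\ll\omega_n\ll1$ and any centered $\theta^0$ with $\|\theta^0\|_\infty\le\kappa-2\omega_n$. Under $\Pp_\Pi$, the parameter $\theta^*$ is drawn uniformly from the cube $\theta^0+[-\omega_n,\omega_n]^n$ and then centered.

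\begin{theorem}[Lower bounds for all private procedures]\label{thm:lower}
Suppose that Assumption~\ref{a:rate} holds, and fix $\zeta\in(0,1)$. For every $\eps$-edge DP procedure, each of the following events has $\Pp_\Pi$-probability tending to zero.

\noindent\textup{(i) Scores.} All $n$ score intervals cover, and at least $\zeta n$ of them are shorter than $2(1-\zeta)\rho_i$.

\noindent\textup{(ii) Differences.} All intervals for differences cover, and at least $\zeta n^2$ of them are shorter than $2(1-\zeta)(\rho_i+\rho_j)$.

\noindent\textup{(iii) Ranks.} All $n$ rank intervals cover, and at least $\zeta n$ of them contain fewer than $N_i((1-\zeta)\rho_i)-2$ positions.
\end{theorem}

Thus simultaneous coverage passes from zero to one at half-length $\rho_i$, and the optimal length does not depend on a fixed confidence level to first order. For nearly equal scores, privacy is free exactly when $np\eps^2\ge\{8-o(1)\}\log n$. The two rank bounds agree, as $\zeta\downarrow0$, whenever the scores have a density at scale $\tau_n$. For instance, if $\theta^0$ is equally spaced on an interval of fixed length $\ell$, then the optimal rank interval of a typical item has $\{2+o(1)\}n\rho_i/\ell$ positions.

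Theorems~\ref{thm:laplace} and~\ref{thm:upper} can apply at the same time, for example when $1\ll np\eps^2\ll\log n$. They are compatible because $\widehat\theta$ gives a typical item noise of order $\delta\log n/\eps$ in its score equation. This exceeds the Laplace scale $2/\eps$, but it is a small part of the simultaneous half-length.

Finally, let $p=1$. The win counts $s_i=\sum_{j\ne i}Y_{ij}$ are then sufficient for $\theta^*$. We say that an estimator is \emph{based on win counts} if its distribution given the data depends only on $s$.

\begin{theorem}[The price of sufficiency]\label{thm:suff}
Let $p=1$, suppose that Assumption~\ref{a:rate} holds, and fix $\zeta\in(0,1)$. Every $\eps$-edge DP estimator based on win counts satisfies
$$
\Pp_\Pi\bigg\{\max_{i\ne j}\frac{|(\check\theta_i-\check\theta_j)-(\theta_i^*-\theta_j^*)|}{\rho(g_i,\eps/2)+\rho(g_j,\eps/2)}\ge1-\zeta\bigg\}\to1.
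$$
For some such estimator, the maximum is at most $1+\zeta$ with probability tending to one, uniformly over $\Theta$.
\end{theorem}

When $n\eps^2\ll\log n$, simultaneous intervals around such an estimator must therefore be twice as long as those of Theorem~\ref{thm:upper}. Given the win counts, the pattern of who beat whom carries no information about $\theta^*$, yet an optimal private procedure has to use it.

\section{Discussion}\label{sec:disc}

The Gaussian--Laplace form reflects a real constraint on typical items, while simultaneous inference can avoid the second charge for each comparison. Several questions remain. First, our results identify statistical limits. We do not know a polynomial-time implementation of the optimal mechanism, and our bound on its abstention probability decays very slowly, so we make no claim about performance at moderate $n$. Second, Theorem~\ref{thm:suff} is proved for complete graphs only. Third, we do not know whether one estimator can attain the bounds of Theorems~\ref{thm:laplace} and~\ref{thm:lower} together.

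\appendix

\section{Proof of Proposition~\ref{prop:dp}}

(i) We use the change of variables of \citet{cms}. The density of $\widetilde\theta$ is
$$
(2\lambda)^{-n}\exp\{-\|\nabla\mathcal L_n(\theta)+\gamma\theta\|_1/\lambda\}\det\{\nabla^2\mathcal L_n(\theta)+\gamma I\}.
$$
Changing one record moves the gradient by at most $2$ in $\ell_1$ norm. It either leaves the Hessian unchanged, or adds or removes a positive semidefinite rank-one matrix of norm at most $1/2$. The log-density therefore changes by at most $2/\lambda+1/(2\gamma)\le\eps$.

(ii) All Lipschitz constants below refer to $\|R\|_1$. For fixed $(z,\sigma)$, the functions $Q_R(\sigma)$, $\log\Lambda_R(z)$ and $\log Z(R)$ are $1$-Lipschitz. Hence $\log\beta$ is $4$-Lipschitz and $\log u$ is $\delta$-Lipschitz. Since $u\le1/2$, the function $\log(1-u)$ is $\delta$-Lipschitz too. By its definition, so is $\log\overline Z$. The subprobability density of the released vector is
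$$
\frac{1-u(R)}{\overline Z(R)\,\Lambda_R(t-R\one)},
$$
and \eqref{eq:sign} shows that its logarithm is $(1+2\delta)$-Lipschitz for fixed $t$.

It remains to treat abstention. The function $\log\Lambda_R(z)$ is jointly convex in $(R,z)$. Marginals of log-concave functions are log-concave \citep{pre}, so $\log Z$ is concave. Differentiating under the integral gives
$$
\Big|\frac{\partial\log Z}{\partial R_{ij}}\Big|
=\big|\nu_R(\sigma_i=1,\sigma_j=-1)-\nu_R(\sigma_i=-1,\sigma_j=1)\big|\le\beta(R).
$$
By concavity, $\log Z(R')\le\log Z(R)+\beta(R)\|R'-R\|_1$ for every $R'$. Therefore
\begin{equation}\label{eq:touch}
\overline Z(R)=Z(R)\quad\text{whenever }\beta(R)\le\delta.
\end{equation}
Put $q=Z/\overline Z\in(0,1]$. At every $R$, either $q=1$ or $u=1/2$. In both cases the abstention probability $1-(1-u)q$ equals $u(2-q)$. As $\log q$ is $(1+\delta)$-Lipschitz and $q\le1$, the function $\log(2-q)$ is $(1+\delta)$-Lipschitz. The logarithm of the abstention probability is thus $(1+2\delta)$-Lipschitz.

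Now condition on $M$. A record with $M_{ij}=0$ enters only through $\widetilde m$, which is a Laplace mechanism with sensitivity $2$. A record with $M_{ij}=1$ does not affect $\bar\theta$, and it changes $R$ by at most $h$. Since $(1+2\delta)h\le\eps$, the privacy loss is at most $\eps$ in both cases. \qed

\section{Proof of Theorem~\ref{thm:laplace}}

We use two known bounds, valid under Assumption~\ref{a:bounded} with probability $1-O(n^{-7})$. If $np\gg L$, then $\|\mle-\theta^*\|_\infty\le C\sqrt{L/(np)}$ \citep[Theorem~3.1]{cgz}. If also $np\eps\gg L^{3/2}$, and $c_\lambda>8$ and $c_\gamma>1$ are fixed, then $\|\widetilde\theta-\theta^*\|_\infty\le C\tau_n$ \citep[Theorem~1]{xg}. The second bound is used only in part (ii).

Write $H=H(\theta^*)$. It is a Laplacian whose edge weights have order $p$, so its eigenvalues on $\one^\perp$ have order $np$. Call a dataset \emph{regular} if the first bound holds and $\|\nabla^2\mathcal L_n(\theta^*)-H\|_{\mathrm{op}}\le C\sqrt{npL}$. By the matrix Bernstein inequality, this has probability $1-O(n^{-7})$. Moving $\theta$ by $o(1)$ in maximum norm multiplies each edge weight of the Hessian by $1+o(1)$. For regular data it follows that
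\begin{equation}\label{eq:hess}
\|\nabla^2\mathcal L_n(\theta)-H\|_{\mathrm{op}}=o(np)\quad\text{whenever }\|\theta-\theta^*\|_\infty=o(1).
\end{equation}

\subsection*{Part (i)}

\emph{Step 1: the effect of one comparison.} Fix $i\ne j$. Obtain $D^y$ from $D$ by setting $A_{ij}=1$ and $Y_{ij}=y$. Its law has density at most $C/p\le Cn$ with respect to that of $D$. Hence $D^0$ and $D^1$ are both regular except with probability $O(n^{-6})=o(\eps)$.

Suppose that they are, and let $d=\mle(D^1)-\mle(D^0)$. The score equations give $\bar Hd=\be_i-\be_j$, where $\bar H$ is the Hessian averaged over the segment between the two fits. By \eqref{eq:hess}, $\|d\|_2\le C/(np)$ and $\|Hd-\be_i+\be_j\|_2=o(1)$. Also $|(Hd)_k-g_kd_k|\le p\sqrt n\|d\|_2=o(1)$ for every $k$. Put $\Delta_k=\eps g_k(\mle_k-\check\theta_k)$. With the output $\check\theta$ held fixed, passing from $D^0$ to $D^1$ raises $\Delta_i$ by $\eps+o(\eps)$, lowers $\Delta_j$ by $\eps+o(\eps)$, and moves $\Delta$ by $O(\eps)$ in Euclidean norm.

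\emph{Step 2: an inequality for the empirical distribution.} Let $\mu(\phi)=n^{-1}\sum_k\phi(\Delta_k)$. Take nonnegative functions $\phi,\psi$ that are bounded by a constant, together with their first two derivatives. Set $\phi^+=\phi(\cdot+\eps)$, $\psi^-=\psi(\cdot-\eps)$, and
\begin{align*}
\Gamma&=\eps^{-1}\{\mu(\phi)\mu(\psi)-e^\eps\mu(\phi^+)\mu(\psi^-)\}\\
&=\mu\Big(\frac{\phi-\phi^+}\eps\Big)\mu(\psi)+\mu(\phi^+)\mu\Big(\frac{\psi-\psi^-}\eps\Big)-\frac{e^\eps-1}\eps\mu(\phi^+)\mu(\psi^-).
\end{align*}
The second line shows that $\Gamma$ is bounded and is $Cn^{-1/2}$-Lipschitz in $\Delta$. The change in Step 1 therefore moves its positive part $\Gamma_+$ by $o(\eps)$.

Let $K_{ij}=A_{ij}Y_{ij}/\{pF_{ij}(\theta^*)\}$. Weighting by $K_{ij}$ turns the law of $D$ into that of $D^1$, and weighting by $K_{ji}$ turns it into that of $D^0$. Evaluate $\Gamma_+\phi(\Delta_i)\psi(\Delta_j)$ at $D^1$, as a nonnegative function of the output. By privacy, its mean under $\mathcal M(D^1)$ is at most $e^\eps$ times its mean under $\mathcal M(D^0)$. Step 1 now gives, uniformly in $i\ne j$,
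\begin{equation}\label{eq:stein}
\E\{K_{ij}\Gamma_+\phi(\Delta_i)\psi(\Delta_j)\}\le e^\eps\,\E\{K_{ji}\Gamma_+\phi^+(\Delta_i)\psi^-(\Delta_j)\}+o(\eps).
\end{equation}
Each $K_{ij}$ has mean one, and its size and variance are at most $C/p$. Different unordered pairs are independent. Bernstein's inequality and a union bound over $4^n$ pairs of sign vectors give
$$
\E\max_{y,y'\in[-1,1]^n}\Big|\frac1{n^2}\sum_{i\ne j}(K_{ij}-1)y_iy_j'\Big|\le\frac C{\sqrt{np}}=o(\eps).
$$
Averaging \eqref{eq:stein} over $i\ne j$ therefore yields $\E(\Gamma_+\cdot\eps\Gamma)\le o(\eps)$. That is, $\E\Gamma_+^2\to0$.

\emph{Step 3: the tails.} Fix $\zeta\in(0,1)$ and put $x'=x+\zeta$. Let $\chi$ be smooth and nondecreasing, equal to zero on $(-\infty,-\zeta]$ and to one on $[\zeta,\infty)$. Define
$$
V(y)=\zeta+\mu\{\chi(y-\cdot)\},\qquad U(y)=\zeta+1-\mu\{\chi(y-\cdot)\}.
$$
Apply Step 2 with $\phi=\zeta+\chi(y+\eps-\cdot)$ and $\psi=\zeta+1-\chi(y'-\eps-\cdot)$. The resulting $\Gamma$ is uniformly Lipschitz in $(y,y')$, so $\Gamma_+\to0$ in probability uniformly on $[-x',x']^2$. Since $U,V\ge\zeta$, with probability tending to one
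$$
\frac{V(y+\eps)}{V(y)}\cdot\frac{U(y'-\eps)}{U(y')}\le e^{(1+\zeta)\eps}\qquad\text{for all }y,y'\in[-x',x'].
$$
Both ratios are at least one. Hence there are $a,b\ge0$ with $a+b=1+\zeta$ such that the first ratio never exceeds $e^{b\eps}$ and the second never exceeds $e^{a\eps}$. Choose $y\in[-x',x']$ with $a(x'-y)=b(x'+y)$. The common value is $2x'ab/(a+b)\le(1+\zeta)x'/2$. Moving from $x'$ and from $-x'$ to $y$ in steps of size $\eps$, and using monotonicity for the last step, we obtain
$$
1\le U(y)+V(y)\le\{U(x')+V(-x')\}\,e^{(1+\zeta)(x'/2+\eps)}.
$$
Finally, $U(x')+V(-x')\le2\zeta+S_n(x;\check\theta)$. Letting $\zeta\downarrow0$ proves (i).

\subsection*{Part (ii)}

Replacing $(\eps,c_\lambda,c_\gamma)$ by $(4\eps,4c_\lambda,4c_\gamma)$ does not change $\widetilde\theta$, and the new constants exceed $8$ and $1$. Hence $\|\theta^{\mathrm c}-\theta^*\|_\infty=o_p(1)$. Let $w^\perp$ be the centered version of $w$. The score equations give $\bar H(\theta^{\mathrm c}-\mle)=-\gamma\theta^{\mathrm c}-w^\perp$, with $\bar H$ the averaged Hessian.

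By \eqref{eq:hess} and $\gamma=o(np)$, the inverses of $\bar H$ and of $H(\theta^{\mathrm c})+\gamma I$ on $\one^\perp$ are both within $o_p\{1/(np)\}$ of the pseudoinverse $H^+$. Since $\|\gamma\theta^{\mathrm c}\|_2+\|w\|_2=O_p(\sqrt n/\eps)$,
$$
\|\theta^{\mathrm{bc}}-\mle+H^+w\|_2=o_p\{\sqrt n/(np\eps)\}.
$$
With $G=\operatorname{diag}(g_i)$, the matrix $GH^+-I=(G-H)H^+-\one\one^\top/n$ has bounded Frobenius norm. Thus $\|GH^+w-w\|_2=O_p(1/\eps)$, and $\|\eps G(\theta^{\mathrm{bc}}-\mle)+\eps w\|_2=o_p(\sqrt n)$. The variables $\eps w_i$ are independent Laplace variables of scale $c_\lambda$, which proves (ii). \qed

\section{Proof of Theorem~\ref{thm:upper}}

The main step is to show that the interaction $Q_R$ does not damage the tails of the noise.

\begin{lemma}[Tails of the noise]\label{lem:noise}
Let $R$ be a random antisymmetric matrix with independent entries above the diagonal, with $|R_{ij}|\le1$ and $|\E R_{ij}|+\E R_{ij}^2\le CL/n$. Suppose that, for a deterministic $b$ with $1\ll b\ll L$, with probability tending to one
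\begin{equation}\label{eq:Q}
|Q_R(\sigma)|\le b|\sigma|\quad\text{for all }\sigma.
\end{equation}
Then, with probability tending to one, $\beta(R)\le7/T$ and
\begin{equation}\label{eq:tail}
\nu_R(|z_i|>2T+x\text{ for all }i\in J)\le e^{-|J|x}+|J|n^{-3}\qquad\text{for all }J\subseteq[n],\ x\ge0.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: few coordinates of $\sigma$ are nonzero.} Fix $R$ satisfying \eqref{eq:Q}, and let $\ell_a(x)=1+e^{x-a}+e^{-x-a}$. Then
$$
\prod_i\ell_{T+b}(z_i)\le\Lambda_R(z)\le\prod_i\ell_{T-b}(z_i),\qquad
\nu_R(e^{b|\sigma|}\mid z)\le\prod_i\frac{\ell_{T-2b}(z_i)}{\ell_{T+b}(z_i)}.
$$
By the conditional Jensen inequality, $\nu_R(e^{|\sigma|})\le(I_1/I_0)^n$, where
$$
I_1=\int\Big(\frac{\ell_{T-2b}}{\ell_{T+b}}\Big)^{1/b}\frac{dx}{\ell_{T+b}},\qquad I_0=\int\frac{dx}{\ell_{T-b}}.
$$
The integrand of $I_1$ is at most $3^{1/b}$ on $|x|\le T-2b$, and at most $e^3/\ell_{T+b}$ elsewhere. Thus $I_1\le2T\,3^{1/b}+e^3(6b+2)$, while $I_0\ge2(T-2b)/(1+2e^{-b})$. Since $1\ll b\ll T$,
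\begin{equation}\label{eq:sparse}
\nu_R(e^{|\sigma|})\le e^{o(n)},
\end{equation}
uniformly over matrices satisfying \eqref{eq:Q}.

\emph{Step 2: removing one item.} Fix $i$. Let $R_{-i}$ be $R$ without its $i$th row and column, and let $\Lambda_{-i}$ and $\nu_{-i}$ be the corresponding objects in dimension $n-1$, with the same $T$. Put
$$
X_+=\sum_{j\ne i:\,\sigma_j=-1}R_{ij},\qquad X_-=\sum_{j\ne i:\,\sigma_j=1}R_{ji},\qquad
a_\pm=\log\nu_{-i}(e^{X_\pm}\mid z_{-i}),
$$
and $a=\max(|a_+|,|a_-|)$. Summing over $\sigma_i$ gives
\begin{equation}\label{eq:cavity}
\Lambda_R(z)=\Lambda_{-i}(z_{-i})\,\{1+e^{z_i-T+a_+}+e^{-z_i-T+a_-}\}.
\end{equation}
Let $k=1+14/\delta$. By Jensen's inequality, $e^{ka}$ is at most the sum of the four terms $\nu_{-i}(e^{\pm kX_+}\mid z_{-i})$ and $\nu_{-i}(e^{\pm kX_-}\mid z_{-i})$. The moment assumptions give $\E e^{\pm kR_{ij}}\le e^{CL/n}$, and $\nu_{-i}$ does not depend on row $i$. If $R_{-i}$ satisfies \eqref{eq:Q}, then \eqref{eq:sparse} gives
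$$
\E\{\nu_{-i}(e^{ka})\mid R_{-i}\}\le4\nu_{-i}(e^{CL|\sigma|/n})\le4\{\nu_{-i}(e^{|\sigma|})\}^{CL/n}=n^{o(1)}.
$$
Condition \eqref{eq:Q} for $R$ implies the same condition for every $R_{-i}$. By Markov's inequality and a union bound, with probability tending to one $\nu_{-i}(e^{ka})\le n^3$ for all $i$. Fix such an $R$.

\emph{Step 3: restoring the item.} Let $W(z_{-i})$ be the integral over $z_i$ of the reciprocal of the braces in \eqref{eq:cavity}. Under $\nu_R$, the law of $z_{-i}$ has density $W/\nu_{-i}(W)$ with respect to its law under $\nu_{-i}$. We always have $W\le2T+2a+2\le(2T+2)e^a$. If $a\le T/2$, then $W\ge T/3$, by integrating over $|z_i|\le T/2$. Since $e^{-(k-1)T/2}=n^{-7}$,
$$
\nu_{-i}(e^a;\,a>T/2)\le n^{-4}.
$$
For large $n$ this gives $\nu_{-i}(W)\ge T/4$, and then $\nu_R(a>T/2)\le n^{-3}$.

On the event $a\le T/2$, which depends only on $z_{-i}$, \eqref{eq:cavity} yields
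$$
\nu_R(|z_i|>2T+x\mid z_{-i})\le\frac6T\int_{2T+x}^\infty e^{-y+3T/2}\,dy\le e^{-x}.
$$
Removing the elements of $J$ one at a time proves \eqref{eq:tail}. On the same event, write $E_\pm=e^{\pm z_i-T+a_\pm}$. Each function $E_\pm/(1+E_\pm)^2$ integrates to one in $z_i$, so
$$
\nu_R(\sigma_i\ne0\mid z_{-i})=\frac1W\int\frac{E_++E_-}{(1+E_++E_-)^2}\,dz_i\le\frac2W\le\frac6T.
$$
Hence $\beta(R)\le6/T+n^{-3}\le7/T$.
\end{proof}

\paragraph*{The pilot.}
We have $\E\widetilde m=m(\theta^*)$ and $\operatorname{Var}\widetilde m_i\le C\{(np)^{-1}+(np\eps)^{-2}\}\le C\tau_n^2/L$. Bernstein's inequality and the Laplace tail bound control the maximum norm, and Markov's inequality controls the Euclidean norm. Together they give $\|\widetilde m-m(\theta^*)\|_*\le C\tau_n$ with probability tending to one. On this event $\|m(\theta^*)-m(\bar\theta)\|_*\le2C\tau_n$.

Let $d=\theta^*-\bar\theta$, which is centered. Then $m_i(\theta^*)-m_i(\bar\theta)=n^{-1}\sum_jc_{ij}(d_i-d_j)$, with $c_{ij}=c_{ji}\ge F'(2\kappa)$. Evaluating at the largest and smallest $d_i$ bounds $\|d\|_\infty$, and taking the inner product with $d$ bounds $\|d\|_2$. The result is $F'(2\kappa)\|d\|_*\le\|m(\theta^*)-m(\bar\theta)\|_*$. With Hoeffding's inequality for $M$, we conclude that with probability tending to one, uniformly in $i$,
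\begin{equation}\label{eq:pilot}
\|d\|_\infty\le C\tau_n,\quad \|d\|_1\le Cn\tau_nL^{-1/4},\quad
p\sum_{j\ne i}M_{ij}F'(\theta_i^*-\theta_j^*)=\{1-\delta+o(1)\}g_i.
\end{equation}
In particular $g_i(\bar\theta)/g_i\to1$ and $\widehat\rho_i/\rho_i\to1$ uniformly. From now on we condition on $(M,\bar\theta)$ satisfying \eqref{eq:pilot}. The entries $R_{ij}$, $i<j$, are then independent.

\paragraph*{The conditions of Lemma~\ref{lem:noise}.}
By the definition of $h$,
$$
h\to0,\qquad h^2np\le C_\kappa L,\qquad L/2\le hnp\tau_n\le C_\kappa L.
$$
Hence $|R_{ij}|\le h$, $\E R_{ij}^2\le h^2p\le CL/n$, and $|\E R_{ij}|\le hp(|d_i|+|d_j|)\le CL/n$. Moreover, $|\E Q_R(\sigma)|\le hp|\sigma|\|d\|_1\le CL^{3/4}|\sigma|$.

There are at most $(2en/k)^k$ vectors with $|\sigma|=k$, and each $Q_R(\sigma)$ then has variance at most $Ck^2L/n$. Apply Bernstein's inequality with exponent $3k\log(2en/k)$ and take a union bound over $k\ge1$ and $\sigma$. With probability tending to one, whenever $|\sigma|=k$,
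$$
|Q_R(\sigma)-\E Q_R(\sigma)|\le Ck\big\{\sqrt{L(k/n)\log(2en/k)}+hL\big\}\le Ck(\sqrt L+hL).
$$
Thus \eqref{eq:Q} holds with $b=C(L^{3/4}+hL)$. Let $\mathcal G$ be the event that the conclusions of Lemma~\ref{lem:noise} hold. On $\mathcal G$ we have $\beta(R)\le7/T\to0$. By \eqref{eq:touch}, the abstention probability is then $u(R)$, which tends to zero.

\paragraph*{Part (i).}
Let $\xi_i=h^{-1}\sum_j(R_{ij}-\E R_{ij})$. We have
$$
F_{ij}(\theta^*)-F_{ij}(\bar\theta)=F'(\theta_i^*-\theta_j^*)(d_i-d_j)+O(\tau_n^2).
$$
By \eqref{eq:pilot}, it follows that $h^{-1}\sum_j\E R_{ij}=(1-\delta)g_i(\bar\theta)d_i+o(np\tau_n)$. Hence, uniformly in $i$,
\begin{equation}\label{eq:expansion}
\widehat\theta_i-\theta_i^*=\frac{\xi_i+z_i/h}{(1-\delta)g_i(\bar\theta)}+o(\tau_n).
\end{equation}
The variable $\xi_i$ is a sum of independent centered terms bounded by one, and its variance is at most $\{1+o(1)\}g_i$. Let $\eta=\eta_i/(1+2\delta)\le h$ and $y=(1+4\delta)g_i\rho_i$. Since $\eta\to0$, we have $\E e^{\eta|\xi_i|}\le2\exp(\eta_i^2g_i/2)$ for large $n$. By \eqref{eq:identity} and $\delta\le1/2$, we also have $\eta y\ge(1+\delta)(L+\eta_i^2g_i/2)$. Applying \eqref{eq:tail} conditionally on $R$ gives
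\begin{align*}
\Pp(|\xi_i|+|z_i|/h>y+2T/h,\ \mathcal G)
&\le\E\min\{1,e^{-h(y-|\xi_i|)}\}+n^{-3}\\
&\le\E e^{-\eta(y-|\xi_i|)}+n^{-3}\le2n^{-1-\delta}+n^{-3}.
\end{align*}
Now $T/h\le2\delta np\tau_n\le C_\kappa\delta g_i\rho_i$. A union bound and \eqref{eq:expansion} show that, with probability tending to one, $|\widehat\theta_i-\theta_i^*|\le(1+C_\kappa\delta)\rho_i$ for all $i$. Taking $C_\kappa\delta\le\zeta/2$ proves (i).

\paragraph*{Part (ii).}
Let $\rho_-$ and $\rho_+$ be the smallest and largest $\rho_i$. Call $j$ \emph{exceptional} if $|\widehat\theta_j-\theta_j^*|>\zeta\rho_-/2$. For small $\delta$, \eqref{eq:expansion} shows that an exceptional item satisfies $|z_j|>3T$ or $|\xi_j|>\delta\sqrt{npL}$.

Let $k=\lceil28/\delta^2\rceil$. For either condition, the probability that $\mathcal G$ occurs and $k$ given items all satisfy it is at most $(k+1)n^{-3}$. For the first condition this is \eqref{eq:tail}. For the second, apply Bernstein's inequality to the $2^k$ signed sums of the $\xi_j$. Each has variance at most $4knp$, which gives the bound $2^kn^{-k\delta^2/9}$.

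Now fix a nonempty set $J$. By Markov's inequality for the $k$th factorial moment, the probability that $\mathcal G$ occurs and at least $|J|/(2L)+k$ items of $J$ satisfy a given condition is at most $(2L)^k(k+1)n^{-3}$. Apply this to $[n]$ and to the $n$ sets $J_i=\{j:|\theta_j^*-\theta_i^*|\le8\rho_+\}$. With probability tending to one, there are $o(n)$ exceptional items in total, and at most $|J_i|/L+L$ in each $J_i$. By (i), all errors are at most $2\rho_+$, so that
$$
|J_i|/L+L\le f_i\le N_i(18\rho_+)/L+L.
$$

Suppose that $j$ is counted in $n_1(i)$ although $\theta_j^*\le\theta_i^*$. Then (i) gives $\widehat\theta_j-\theta_j^*>\theta_i^*-\theta_j^*+\zeta\widehat\rho_i$, so $j$ is exceptional and belongs to $J_i$. Hence $r_i(\theta^*)\ge1+n_1(i)-f_i$. The upper endpoint is handled in the same way, which proves coverage.

Next suppose that $i$ is not exceptional. An item counted in neither $n_1(i)$ nor $n_2(i)$ is either an exceptional member of $J_i$, or lies within $(1+4\zeta)\rho_i$ of $\theta_i^*$. Thus $|\widehat{\mathcal R}(i)|\le N_i((1+4\zeta)\rho_i)+3f_i$.

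It remains to show that $f_i=o\{N_i(\rho_i)\}$ for all but $o(n)$ items. Partition $[-\kappa,\kappa]$ into cells of length $\rho_-$. Then $N_i(\rho_i)$ is at least the number of scores in the cell of $i$, and $N_i(18\rho_+)$ is at most the total over the cells within $C$ places of it. Cells holding less than a fraction $L^{-1/2}$ of that total contain at most $CnL^{-1/2}$ items altogether. Cells with fewer than $L^2$ items contain at most $CL^2/\tau_n=o(n)$ items. Every other item has $f_i\le(L^{-1/2}+L^{-1})N_i(\rho_i)$. \qed

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:suff}}

The data law, the differences and the ranks are invariant under a common shift. We therefore work with the uncentered parameter $\theta$, whose law $\Pi$ is uniform on the cube. Within distance $O(\omega_n)$ of $\theta^0$, the quantities $g_i$ and $\rho_i$ vary by a factor $1+o(1)$. Since $\zeta$ is arbitrary, we may evaluate $g_i,\rho_i,\eta_i$ at $\theta^0$ in the lower bounds.

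A \emph{move} is a vector with a bounded number of nonzero coordinates, each of size $O(\tau_n)$. Write $P_\theta(B)$ for the probability that the output lies in $B$. A family $\mathcal V$ of moves is \emph{affordable} if, for some $c>0$,
$$
P_\theta(B)\le n^{-c}|\mathcal V|\,P_{\theta+v}(B)+o(1),
$$
uniformly over $v\in\mathcal V$, $\theta$ in the cube, and measurable $B$.

\begin{lemma}[Counting moves]\label{lem:count}
Let $\mathcal V$ be affordable, and let $B_v(\theta)$ be jointly measurable sets of outputs. Suppose that, for every $\theta'$, each output belongs to at most $C$ of the sets $B_v(\theta'-v)$, $v\in\mathcal V$. Then $|\mathcal V|^{-1}\sum_v\int P_\theta\{B_v(\theta)\}\,\Pi(d\theta)\to0$.
\end{lemma}

\begin{proof}
The point $\theta+v$ leaves the cube with probability $O(\tau_n/\omega_n)=o(1)$. Substituting $\theta'=\theta+v$ bounds the average by $n^{-c}\int\sum_vP_{\theta'}\{B_v(\theta'-v)\}\,\Pi(d\theta')+o(1)\le Cn^{-c}+o(1)$.
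\end{proof}

\begin{lemma}[Cost of a move]\label{lem:cost}
Let $x$ and $y$ be moves with $\|y\|_\infty\le C\sqrt{L/(np)}$. Suppose that there are a coupling of $D\sim P_\theta$ with $D'\sim P_{\theta+x}$ and a random variable $N$ such that $\Pr\{\mathcal M(D)\in B\}\le e^{\eps N}\Pr\{\mathcal M(D')\in B\}$ for all $B$. If $\eps N\le a+o(L)$ with probability $1-o(1)$, then
$$
P_\theta(B)\le\exp\Big\{a+\frac12\sum_ig_iy_i^2+o(L)\Big\}P_{\theta+x+y}(B)+o(1).
$$
\end{lemma}

\begin{proof}
The log-likelihood ratio of $\theta+x$ to $\theta+x+y$, evaluated at $D'$, has mean $\frac12\sum_ig_iy_i^2+o(L)$. Its variance is at most $p\sum_{i<j}(y_i-y_j)^2=O(L)$. Discard the event that it exceeds its mean by $L^{3/4}$, together with the event that the bound on $\eps N$ fails. These have total probability $o(1)$ under the coupling. On the remaining event, replace $D$ by $D'$ and then change the law of $D'$ to $P_{\theta+x+y}$.
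\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}}

Let $\rho_i'=(1-\zeta/2)\rho_i$. Consider a move $v$ with $k\le2$ nonzero coordinates $v_i=\pm\rho_i'$. Split it as $y_i=(\eta_i/\rho_i)v_i$ and $x=v-y$. Couple $P_\theta$ and $P_{\theta+x}$ by using the same graph and independent maximal couplings of the outcomes. The number $N$ of differing records is a sum of independent indicators, with mean at most $\{1+o(1)\}\sum_ig_i|x_i|$.

If $x=0$, then $N=0$. If $x_i\ne0$, then $\eps=\eta_i\to0$ and $\eps g_i|x_i|\le L$ by \eqref{eq:identity}. Thus $\operatorname{Var}(\eps N)=O(L)$ in all cases. Lemma~\ref{lem:cost} applies with $a=\sum_i\eta_ig_i|x_i|$, and \eqref{eq:identity} bounds the exponent by $k(1-\zeta/2)L+o(L)$. Therefore both
$$
\mathcal V_1=\{\pm\rho_i'\be_i:i\in[n]\}\qquad\text{and}\qquad\mathcal V_2=\{\rho_i'\be_i-\rho_j'\be_j:i\ne j\}
$$
are affordable.

(ii) Let $\mathcal C$ be the set of parameters at which all reported intervals for differences cover. For $v\in\mathcal V_1$, let $B_v(\theta)=\{\theta\in\mathcal C,\ \theta+v\notin\mathcal C\}$. At $\theta+v$ some pair fails, and every failing pair contains the moved item. So Lemma~\ref{lem:count} applies with $C=4$.

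For $v=v'+v''\in\mathcal V_2$, with $v'=\rho_i'\be_i$ and $v''=-\rho_j'\be_j$, let
$$
B_v(\theta)=\{\theta+v'\in\mathcal C,\ \theta+v''\in\mathcal C,\ \theta+v\notin\mathcal C\}.
$$
At $\theta+v$ the only failing pair is $\{i,j\}$, so the lemma applies with $C=2$.

Suppose that $\theta\in\mathcal C$ and that the interval for $\{i,j\}$ is shorter than $2(\rho_i'+\rho_j')$. Then $\theta+v\notin\mathcal C$ for one of the two moves $v\in\mathcal V_2$ on this pair, so one of $B_v,B_{v'},B_{v''}$ occurs. The expected number of short intervals, counted on the event $\theta\in\mathcal C$, is therefore $o(n^2)$. Markov's inequality proves (ii).

(i) Subtracting score intervals gives intervals for differences, and their lengths add. From $\zeta n$ short score intervals we obtain at least $\zeta^2n^2/3$ short intervals for differences, for large $n$. Apply (ii) with $\zeta^2/3$ in place of $\zeta$.

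(iii) For $v=\pm\rho_i'\be_i$, let $B_v(\theta)$ be the event that all rank intervals cover at $\theta$, and that $r_i(\theta+v)$ is at distance at least two from the interval of item $i$. Moving item $i$ changes every other rank by at most one. Thus $i$ is determined by $\theta+v$ and the output, and Lemma~\ref{lem:count} applies with $C=2$. On the coverage event, for all but $o_p(n)$ items, both ranks $r_i(\theta\pm\rho_i'\be_i)$ are therefore within one of the interval. They differ by at least $N_i((1-\zeta)\rho_i)-1$, which proves (iii). \qed

\subsection*{Proof of Theorem~\ref{thm:suff}}

\emph{Step 1: privacy in terms of win counts.} We claim that any two realizable vectors of win counts satisfy
\begin{equation}\label{eq:half}
\Pr\{\mathcal M(s)\in B\}\le e^{\eps\|s-s'\|_1/2}\Pr\{\mathcal M(s')\in B\}.
\end{equation}
Direct each edge from winner to loser, and take tournaments realizing $s\ne s'$. The edges of the first that are reversed in the second contain a directed path from some $j$ with $s_j>s_j'$ to some $i$ with $s_i<s_i'$. Reversing this path realizes $s+\be_i-\be_j$ and lowers the distance to $s'$ by two. So it suffices to treat $s'=s+\be_i-\be_j$.

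By the theorem of \citet{hak}, a graph has an orientation with a given integer vector of out-degrees if and only if two conditions hold: the entries sum to the number of edges, and their sum over each vertex set $U$ is at least the number of edges inside $U$. Apply this to $s-\be_j$ and the complete graph without the edge $\{i,j\}$. If $j\in U$ and $i\notin U$, the inequality follows from realizability of $s'$. Otherwise it follows from realizability of $s$. Adding the last edge in its two directions gives adjacent datasets with win counts $s$ and $s'$. This proves \eqref{eq:half}.

\emph{Step 2: a transfer of wins is charged once.} Choose a set $\mathcal J$ of $\lfloor n/L\rfloor$ items whose values $\theta_i^0$ lie in an interval of length $O(1/L)$. They have $g_i=\{1+o(1)\}g$ for a common $g$. Let $\rho=\rho(g,\eps/2)$, and let $\eta$ be the corresponding minimizer in \eqref{eq:rho}.

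Consider the move $\alpha(\be_i-\be_j)$, where $i,j\in\mathcal J$ and $0<\alpha=O(\tau_n)$, from any $\theta$ within $O(\omega_n)$ of $\theta^0$. For $l\notin\{i,j\}$ we have $F_{il}(\theta)-F_{jl}(\theta)=o(1)$. Hence the move raises the probability of $(Y_{il},Y_{jl})=(1,0)$ by $\alpha F'(\theta_i-\theta_l)+o(\alpha)$, and lowers that of $(0,1)$ by the same amount up to $o(\alpha)$. The other two probabilities change by $o(\alpha)$.

Couple these pairs maximally and independently over $l$. The transition $(0,1)\to(1,0)$ changes $s$ by $\be_i-\be_j$, and all other transitions have probability $o(\alpha)$. Apart from a contribution of at most one from the edge $\{i,j\}$, the distance $\|s-s'\|_1/2$ is thus at most a sum of independent variables in $[0,2]$ with total mean $\{1+o(1)\}g\alpha$.

\emph{Step 3: affordable families.} Assume without loss of generality that $\zeta<1/2$. Fix an integer $k>1/\zeta$ and let $X=2(1-\zeta)\rho$. For $1\le b<k$, let $\mathcal V^{(b)}$ consist of the moves
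$$
v=X\{\one_{J_+}-(b/k)\one_J\},\qquad J_+\subset J\subset\mathcal J,\quad|J_+|=b,\quad|J|=k.
$$
Then $|\mathcal V^{(b)}|=n^{k-o(1)}$, $\|v\|_1/2\le kX/4$, and $\|v\|_2^2\le kX^2/4$. Put $y=(\eta/\rho)v$ and $x=v-y$. If $x\ne0$, then $\eps=2\eta\to0$. In this case $x$ is a sum of $b(k-b)$ equal transfers of the kind in Step 2, with total size $\|x\|_1/2$.

Concatenate their couplings. By \eqref{eq:half} and Chebyshev's inequality, Lemma~\ref{lem:cost} applies with $a=\eps g\|x\|_1/2$. Its exponent is at most
$$
k(1-\zeta)\{\eta g(\rho-\eta)+g\eta^2/2\}+o(L)=k(1-\zeta)L+o(L).
$$
Each $\mathcal V^{(b)}$ is therefore affordable.

\emph{Step 4: counting.} Let $E_i=\theta_i-\check\theta_i$ for $i\in\mathcal J$. Let $B_v(\theta)$ be the event that, among the numbers $E_i+v_i$, those indexed by $J_+$ are strictly the $b$ largest and those indexed by $J\setminus J_+$ are strictly the $k-b$ smallest. Given $b$, the move is determined by $\theta+v$ and the output. Lemma~\ref{lem:count} thus applies to each $\mathcal V^{(b)}$ with $C=1$.

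Suppose that $\max E_i-\min E_i\le2(1-2\zeta)\rho$, which is less than $X(1-1/k)$. For some $1\le b<k$, at least $|\mathcal J|/k$ items satisfy
$$
(b-1)X/k\le E_i-\min_jE_j<bX/k.
$$
Raising such an $E_i$ by $X(1-b/k)$ takes it above the maximum, and lowering it by $Xb/k$ takes it below the minimum. Hence $B_v(\theta)$ occurs for at least a fraction $(2k)^{-k}$ of $v\in\mathcal V^{(b)}$. By Lemma~\ref{lem:count}, the supposed event has probability tending to zero. As $\zeta$ is arbitrary, the lower bound follows.

\emph{Step 5: attainment.} Release $\widetilde s_i=s_i+w_i'$, with independent Laplace noise of scale $2/\eps$. Compute the pilot $\bar\theta$ from $\widetilde m_i=\{\widetilde s_i-(n-1)/2\}/n$, and set
$$
\check\theta_i=\bar\theta_i+\frac{\widetilde s_i-\sum_{j\ne i}F_{ij}(\bar\theta)}{g_i(\bar\theta)}.
$$
The first two bounds in \eqref{eq:pilot} hold as before. Taylor expansion gives $\check\theta_i-\theta_i^*=(s_i-\E s_i+w_i')/g_i(\bar\theta)+o(\tau_n)$. The exponential-moment bound following \eqref{eq:expansion}, with $\Pp(|w_i'|>x)=e^{-\eps x/2}$ in place of \eqref{eq:tail}, shows that $|\check\theta_i-\theta_i^*|\le(1+\zeta)\rho(g_i,\eps/2)$ for all $i$ with probability tending to one. \qed

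\end{document}
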